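# Should a Trained Model Reverse Its Self-Training? Dominance, Uniqueness, and the Sign in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

NEON improves a generative model by fine-tuning it on its own samples and stepping in the opposite direction. Goyal and Yadav showed that, for an arbitrary base model, this step can help or hurt, and concluded that a universal justification is unlikely. We give one for base models trained by maximum likelihood in a family closed under power tempering.

Suppose the family has varentropy at most $a$, as every log-concave family on $\mathbb R^d$ does with $a=d$. Then first-order reversal with any weight in $(0,\,2/((n+2)a)]$ dominates the trained model in expected test log loss. This holds for every data distribution and every sample size $n$, with no realizability or smoothness assumption. Reversal is also the only such correction: a regular data-free rule that is safe for all log-concave families must agree with it to first order, and the constant $2/d$ cannot be increased.

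In high dimension, much larger steps are justified. For every affine-invariant log-concave family containing the target, reversal is corrective with probability tending to one throughout $d<n\ll d^3$, and this range is sharp. An explicit weight depending only on $n$ and $d$ gains a constant number of nats per coordinate when $n$ is proportional to $d$. The sign result extends to nonconvex energies and, for homogeneous energies, to every mode-seeking sampler.

## 1 Introduction

Retraining a generative model on its own output tends to degrade it [3, 4]. NEON [1] uses this degradation as a direction. It fine-tunes a base model $\theta_r$ on generated samples to obtain $\theta_s$, and returns

$$
\theta_{\rm rev}(w)=\theta_r-w(\theta_s-\theta_r),\qquad w>0. \tag{1}
$$

The step uses no real data, yet it improves a wide range of models. Its original explanation was that samplers are mode seeking.

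Goyal and Yadav [2] refuted that explanation. Under power tempering, reversal widens a Gaussian model whether the model is too narrow or too wide. They found a systematically favorable sign for Gaussian covariance estimation with $n$ proportional to $d$, using the Marchenko–Pastur law. They left open when self-generated data suffice to construct a correction rule.

Their counterexample places the base model by hand. We ask what happens when it is placed by training. A maximum-likelihood model with a free temperature has entropy equal to its training loss. The initial rate at which reversal lowers its test loss is therefore its generalization gap, whose mean is nonnegative (Proposition 1).

A favorable mean slope does not yet give a rule. The gap depends on the unknown target and can be arbitrarily small, while a step of fixed size has a second-order cost. Our main result is that one fixed weight nevertheless works for all targets at once (Theorem 2). The proof shows that maximum likelihood also minimizes a second, nonnegative empirical loss, whose minimum is the entropy power of the model. A leave-one-out inequality for that loss then pays for the step exactly. Theorem 6 gives the converse: up to higher-order terms, no other direction and no larger weight has the same guarantee.

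The weight that is safe for every target is small. When the family approximates the target well, its symmetries justify a much larger one. We show that a symmetry group of dimension $m$ forces a generalization gap of order at least $m/n$, whatever the shape of the densities (Theorem 7). This replaces the random-matrix calculation of [2] by an argument that applies to general energy-based models.

**Contributions.**

1. **Distribution-free dominance.** An explicit reversal, computed from the model, $n$, and a varentropy bound, dominates maximum likelihood for every target.
2. **Uniqueness.** Among regular data-free corrections of log-concave models, reversed tempering is the only universally safe direction, and our weight is asymptotically the largest possible.
3. **The sign and gain in high dimension.** We bound the probability of an unfavorable sign in finite samples, identify the threshold $n\asymp d^3$, and give a data-free weight with a gain of optimal order.

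## 2 Direction of reversal at a trained model

Let $\mathcal M$ be a family of densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. We use versions whose supremum equals their essential supremum. For $p\in\mathcal M$, write

$$
\ell_p=-\log p,\qquad H(p)=\mathbb E_p\ell_p,\qquad e_p=\ell_p-H(p),\qquad V(p)=\mathbb E_p e_p^2 .
$$

The quantity $V(p)$ is the *varentropy*. Throughout, $\mathcal M$ is *closed under tempering*: for all $p\in\mathcal M$ and $\beta>0$, the density

$$
p^{[\beta]}=p^\beta e^{-K_p(\beta)},\qquad K_p(\beta)=\log\int p^\beta\,d\mu,
$$

is defined and belongs to $\mathcal M$. For an energy-based model, this says that the output scale is a free parameter.

We have $K_p(1)=0$, $K_p'(\beta)=-\mathbb E_{p^{[\beta]}}\ell_p$, and $K_p''(\beta)=V(p^{[\beta]})/\beta^2$. If $V\le a$ on $\mathcal M$ for some $a>0$, integrating twice gives

$$
K_p(\beta)\le(1-\beta)H(p)+a(\beta-1-\log\beta). \tag{2}
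$$

This is [6, Theorem 3.1]. Every log-concave density on $\mathbb R^d$ has $V(p)\le d$, by a theorem of Nguyen and Wang [6, Theorem 2.3].

As in [2], the sampler is power tempering with exponent $\alpha>1$. Exact population refitting to its output returns $p^{[\alpha]}$. Extrapolating the energy as in (1) then gives

$$
p_{\rm rev}=p^{[1-\tau]},\qquad \tau=w(\alpha-1).
$$

This is the parameter update (1) itself when the fine-tuned parameters enter the energy linearly, as a last layer does. We call $\tau$ the *weight*. The tangent line to this path at $\tau=0$ is the *first-order reversal*

$$
\widetilde p_\tau=p\,(1+\tau e_p), \tag{3}
$$

which is the additive form of reversal used in the local theory of [2]. It integrates to one because $\mathbb E_pe_p=0$.

Let $X_1,\dots,X_n,Y$ be independent draws from a target $P_\star$, and put

$$
R(p)=\mathbb E\,\ell_p(Y),\qquad R_n(p)=\frac1n\sum_{i=1}^n\ell_p(X_i).
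$$

The *trained model* $\widehat p$ is a measurable minimizer of $R_n$ over $\mathcal M$. We assume that it exists almost surely and has finite training loss.

When $R(p)$ is finite, $R(p^{[1-\tau]})=(1-\tau)R(p)+K_p(1-\tau)$ is convex in $\tau$, and

$$
\frac{d}{d\tau}R(p^{[1-\tau]})=\mathbb E_{p^{[1-\tau]}}\ell_p-R(p). \tag{4}
$$

Hence

$$
\boxed{\text{a small reversal corrects } p\iff \Gamma(p):=R(p)-H(p)>0.}
$$

### 2.1 A Gaussian scale example

Take $\mathcal M=\{\mathcal N(0,\sigma^2)\}$ and $P_\star=\mathcal N(0,1)$. Then $\Gamma=\frac12(\sigma^{-2}-1)$, which takes both signs. This is the counterexample of [2].

For the trained model, $n\widehat\sigma^2\sim\chi^2_n$, so $\mathbb E\,\Gamma(\widehat p)=1/(n-2)$ when $n>2$. Both signs still occur, but the mean is positive.

### 2.2 Tempering and the generalization gap

**Proposition 1 (The slope is the generalization gap).** *The trained model satisfies $H(\widehat p)=R_n(\widehat p)$. Hence, for each $p^\circ\in\mathcal M$ of finite risk,*

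$$
\Gamma(\widehat p)=R(\widehat p)-R_n(\widehat p)\ \ge\ R(\widehat p)-R(p^\circ)+\xi,\qquad \xi:=R(p^\circ)-R_n(p^\circ). \tag{5}
$$

*Suppose $R_{\min}=\inf_{\mathcal M}R$ and $\varepsilon_n=\mathbb ER(\widehat p)-R_{\min}$ are finite. Then $\mathbb E\,\Gamma(\widehat p)\ge\varepsilon_n\ge0$. If also $V\le a$ on $\mathcal M$, then for $0\le g\le\varepsilon_n$ and $\tau=g/(g+a)$,*

$$
\mathbb ER(\widehat p)-\mathbb ER(\widehat p^{\,[1-\tau]})\ \ge\ g-a\log(1+g/a). \tag{6}
$$

*Proof.* The function $\beta\mapsto R_n(\widehat p^{\,[\beta]})=\beta R_n(\widehat p)+K_{\widehat p}(\beta)$ is minimized at $\beta=1$. Its derivative there is $R_n(\widehat p)-H(\widehat p)$, which must vanish. Since $R_n(\widehat p)\le R_n(p^\circ)$, we obtain (5) and $\mathbb EH(\widehat p)\le R_{\min}$.

By (2),

$$
R(\widehat p^{\,[1-\tau]})\le(1-\tau)R(\widehat p)+\tau H(\widehat p)-a\tau-a\log(1-\tau).
$$

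The expected gain is therefore at least $\tau g+a\tau+a\log(1-\tau)$, which is the right side of (6). ∎

With $g=\varepsilon_n$, reversal reduces the excess risk from $\varepsilon_n$ to at most $a\log(1+\varepsilon_n/a)$. That weight depends on the target. The next two sections remove this dependence.

## 3 Model correction for every target

**Theorem 2 (Reversal dominates maximum likelihood).** *Let $\mathcal M$ be closed under tempering, with $V\le a$. Let $P_\star$ be any distribution for which $\widehat p(Y)>0$ almost surely. If*

$$
\boxed{0<\tau\le\frac{2}{(n+2)\,a},}
$$

*then $\widetilde p_\tau=\widehat p\,(1+\tau e_{\widehat p})$ is a probability density, and*

$$
\mathbb E\log\frac{\widetilde p_\tau(Y)}{\widehat p(Y)}\ \ge\ 0 .
$$

*The inequality is strict unless $\ell_{\widehat p}(Y)=H(\widehat p)$ almost surely.*

The left side equals $\mathbb ER(\widehat p)-\mathbb ER(\widetilde p_\tau)$ whenever these risks are finite. The condition $\widehat p(Y)>0$ excludes only targets on which the trained model has infinite test loss with positive probability. The target need not be close to $\mathcal M$ or have a density.

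The proof has two parts. The first changes the loss without changing its minimizer.

**Lemma 3 (Entropy power as a training loss).** *Suppose $V\le a$ on $\mathcal M$, and define*

$$
L_p(y)=e^{H(p)/a}\Bigl(1+\frac{e_p(y)}a\Bigr).
$$

*Then $L_p\ge0$. The trained model minimizes $\frac1n\sum_iL_p(X_i)$ over $\mathcal M$, and the minimum is $e^{H(\widehat p)/a}$.*

*Proof.* By (2), $\log\sup p=\lim_{\beta\to\infty}K_p(\beta)/\beta\le a-H(p)$. Thus $e_p\ge-a$ and $L_p\ge0$.

Let $p$ have finite training loss, and set $t=R_n(p)-H(p)$. For every $\beta>0$, Proposition 1 and (2) give

$$
H(\widehat p)=R_n(\widehat p)\le R_n(p^{[\beta]})\le H(p)+\beta t+a(\beta-1-\log\beta).
$$

If $t\le-a$, the right side tends to $-\infty$ as $\beta\to\infty$, which is impossible. We may therefore take $\beta=a/(a+t)$, which gives $H(\widehat p)\le H(p)+a\log(1+t/a)$. Exponentiating,

$$
e^{H(\widehat p)/a}\le e^{H(p)/a}(1+t/a)=\frac1n\sum_iL_p(X_i).
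$$

Equality holds at $p=\widehat p$, where $t=0$. ∎

The second part holds for every empirical risk minimizer with a nonnegative loss.

**Lemma 4 (Multiplicative optimism).** *Let $L_\theta:\mathcal X\to[0,\infty]$ be any family of losses. Suppose $\widehat\theta$ minimizes $\frac1n\sum_iL_\theta(X_i)$, with minimum $\widehat L\in(0,\infty)$ almost surely. For $0<c\le2/(n+2)$,*

$$
\mathbb E\log\Bigl(1-c+c\,\frac{L_{\widehat\theta}(Y)}{\widehat L}\Bigr)\ge0,
$$

*with equality only if $L_{\widehat\theta}(Y)=\widehat L$ almost surely.*

We prove Lemma 4 in Appendix A.

*Proof of Theorem 2.* Put $c=\tau a$, so that $c<1$. Since $e_{\widehat p}\ge-a$, the function $\widetilde p_\tau$ is nonnegative and hence a density. For the loss of Lemma 3,

$$
1-c+c\,L_{\widehat p}(Y)/\widehat L=1+\tau e_{\widehat p}(Y).
$$

Now apply Lemma 4. ∎

**Remark 5 (The first-order form is necessary).** Take $\mathcal M=\{\mathcal N(0,\sigma^2I)\}$ and a target on the unit sphere. Every sample gives $\widehat\sigma^2=1/d$, which is the population optimum. Any change within $\mathcal M$ then increases the risk, so Theorem 2 fails for $\widehat p^{\,[1-\tau]}$. The path (3) has the same initial direction and avoids this obstruction.

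### 3.1 Uniqueness of the correction

We next ask whether another data-free rule could have the same guarantee. Let $d\ge2$. Let $\mathcal C$ be the set of densities $e^{-\ell}$ on $\mathbb R^d$ for which $\ell$ is finite and convex and has a unique minimizer.

A *correction* is a sequence of maps $p\mapsto p\,r_n(p,\cdot)$ from $\mathcal C$ to densities. It may use the whole density $p$ and the sample size, but neither the data nor the family in which $p$ was trained. It is *regular* if

$$
r_n(p,y)=1+\frac{A(p,y)}n+\frac{B(p,y)}{n^2}+o(n^{-2}),\qquad \mathbb E_pA(p,\cdot)=\mathbb E_pB(p,\cdot)=0,
$$

and the following conditions hold:

- $A(p,\cdot)$ is continuous.
- For fixed $p$ and $y$, the function $\beta\mapsto A(p^{[\beta]},y)$ is $C^1$, the function $\beta\mapsto B(p^{[\beta]},y)$ is continuous, and the remainder at $(p^{[\beta]},y)$ is locally uniform in $\beta$.

A correction is *safe* if, for every tempering-closed $\mathcal M\subset\mathcal C$ and every target for which the trained models exist, $\mathbb E\log r_n(\widehat p,Y)\ge0$ for all sufficiently large $n$.

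**Theorem 6 (Only reversal is safe).** *Every safe regular correction satisfies*

$$
\boxed{A(p,\cdot)=W(p)\,e_p\quad\text{with}\quad 0\le W(p)\le\frac2d\qquad\text{for all }p\in\mathcal C.}
$$

*The value $W\equiv2/d$ is attained by the correction of Theorem 2.*

The proof is in Appendix B. Thus safety alone singles out the tempering direction, the reversed sign, and the constant in Theorem 2.

## 4 Model correction in high dimension

Theorem 6 shows that a larger weight requires more information about the family. We now show that its symmetries supply this information.

A *triangular group of dimension $m$* is $G=\mathbb R^m$ with a group law of the form

$$
(gh)_j=g_j+h_j+\phi_j(g_1,\dots,g_{j-1},h_1,\dots,h_{j-1}),
$$

where the $\phi_j$ are polynomials. Suppose $G$ acts measurably on $\mathcal X$ and preserves $\mu$. Suppose also that there is a measurable statistic $T$ with values in $G$, defined on an invariant subset of $\mathcal X^n$ of full measure, such that $T(gx)=gT(x)$. A density estimator is *equivariant* if $\widehat p_{gx}(gy)=\widehat p_x(y)$.

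The main example is the group of maps $y\mapsto Ly+b$ on $\mathbb R^d$, with $L$ lower triangular with unit diagonal. Here

$$
m=d(d+1)/2 .
$$

Writing these maps as $(d+1)\times(d+1)$ matrices and ordering entries by distance from the diagonal gives the required form. For $n>d$, take $T=(L,\bar x)$, where $LDL^\top$ is the empirical covariance and $D$ is diagonal.

An energy network with a free affine first layer gives a family invariant under this group. In an invariant family, a unique maximum-likelihood estimator is equivariant. If there are ties, they can be broken equivariantly by training on $T(x)^{-1}x$ and transforming back.

**Theorem 7 (Symmetry forces a corrective sign).** *Let $\mathcal M$ be closed under tempering, and let $\widehat p$ be equivariant under a triangular group of dimension $m$ as above. Let the target have a density $p_\star$ of finite entropy. Fix $p^\circ\in\mathcal M$ and put*

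$$
\eta=\mathrm{KL}(p_\star\|p^\circ),\qquad v=\operatorname{Var}\ell_{p^\circ}(Y).
$$

1. ***Sign.*** *For every $g\ge0$,*
$$
\mathbb P\bigl(\Gamma(\widehat p)\le g\bigr)\le\frac{10n(g+\eta)+50}{m}+9\Bigl(\frac{nv}{m^2}\Bigr)^{1/3}.
$$

2. ***Gain.*** *Suppose $V\le a$ on $\mathcal M$ and $\eta\le m/(100n)$. Put $\gamma=m/(3na)$ and $\tau=\gamma/(1+\gamma)$. Then*
$$
\mathbb ER(\widehat p^{\,[1-\tau]})\le\mathbb ER(\widehat p)-a\bigl(\gamma-\log(1+\gamma)\bigr).
$$

Part 1 needs no convexity, smoothness, or varentropy bound on $\mathcal M$. It also gives a stopping rule that uses only generated samples. By (4), on the event $\Gamma(\widehat p)>g$, the test loss keeps decreasing along the reversal path at least until the mean of $\ell_{\widehat p}$ on samples from the reversed model has risen by $g$.

The theorem rests on a lower-tail bound for the estimation error, which we prove in Appendix C.

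**Lemma 8 (Lower tail of the estimation error).** *For any equivariant density estimator and any target density, the error $D=\mathrm{KL}(p_\star\|\widehat p)$ satisfies*

$$
\mathbb P(D\le t)\le\frac{10nt+50}{m}\quad(t\ge0),\qquad \mathbb ED\ge\frac{m\log2}{2n}.
$$

*Proof of Theorem 7.* In part 1 we may assume that $\eta$ and $v$ are finite. By (5), $\Gamma(\widehat p)\ge D-\eta+\xi$, where $\xi$ has mean zero and variance $v/n$. For any $t>0$, Lemma 8 and Chebyshev's inequality give

$$
\mathbb P(\Gamma(\widehat p)\le g)\le\mathbb P(D\le g+\eta+t)+\mathbb P(\xi\le-t)
\le\frac{10n(g+\eta)+50}m+\frac{10nt}m+\frac v{nt^2}.
$$

The infimum over $t$ of the last two terms is $15\,(nv/(5m^2))^{1/3}$, which is at most $9\,(nv/m^2)^{1/3}$.

In part 2 we may assume that $\mathbb ER(\widehat p)$ is finite. Then

$$
\varepsilon_n\ge\mathbb ED-\eta\ge\Bigl(\frac{\log2}2-\frac1{100}\Bigr)\frac mn\ge\frac m{3n}.
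$$

Apply (6) with $g=m/(3n)$. ∎

### 4.1 Proportional and cubic regimes

**Corollary 9 (Log-concave families).** *Let $\mathcal M$ be a family of log-concave densities on $\mathbb R^d$ that contains the target and is closed under tempering and invertible affine maps. Let $n>d$, with ties broken equivariantly. Then*

$$
\boxed{\mathbb P\bigl(\Gamma(\widehat p)\le0\bigr)\le\frac{100}{d^2}+15\Bigl(\frac n{d^3}\Bigr)^{1/3}.}
$$

*The weight $\tau=(d+1)/(6n+d+1)$ lowers the expected risk by at least*

$$
d\bigl(\gamma-\log(1+\gamma)\bigr),\qquad \gamma=\frac{d+1}{6n}.
$$

*Proof.* Apply Theorem 7 with $p^\circ=p_\star$, $m=d(d+1)/2$, $a=d$, and $v\le d$. ∎

The guaranteed gain has order $d^3/n^2$. When $n$ is proportional to $d$, this is a constant per coordinate.

Both conclusions have the right order, as Appendix D shows for the Gaussian family. There, $\mathbb P(\Gamma(\widehat p)>0)\to\frac12$ whenever $n/d^3\to\infty$, and no constant weight gains more than $O(d^3/n^2)$ once $n\ge2d+4$. The fixed-dimensional and proportional regimes of [2] thus lie on opposite sides of a threshold at $n\asymp d^3$.

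**Remark 10 (Inexact training).** The argument for Theorem 7 needs only equivariance and the inequality $H(\widehat p)\le R_n(p^\circ)$. Equivariance holds for any deterministic procedure that first standardizes the data by $T$. The inequality holds once the output scale is optimized and the training loss is no larger than that of $p^\circ$. A global optimum is not required.

## 5 General samplers and sampler compensation

NEON's original claim concerned every mode-seeking reweighting $q\propto f(\log p)\,p$, with $f\ge0$ nondecreasing. For homogeneous energies, all of these reduce to tempering.

**Proposition 11 (All mode-seeking samplers).** *Suppose each member of $\mathcal M$ is proportional to $e^{-U}$ on $\mathbb R^d$, where $U$ is continuous, positive away from the origin, and homogeneous of a common degree $k>0$. Then $V\equiv d/k$. If $f(\log p)$ is not $p$-almost surely constant, there is an $\alpha>1$ such that*

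$$
\mathbb E_q\ell_{p'}=\mathbb E_{p^{[\alpha]}}\ell_{p'}\qquad\text{for all }p'\in\mathcal M .
$$

*Proof.* Within any cone, the volume of $\{U\le u\}$ is proportional to $u^{d/k}$. Under $p$, the variable $U$ therefore has the $\mathrm{Gamma}(d/k)$ law and is independent of the direction $y/|y|$. This gives $V(p)=d/k$.

Reweighting by a function of $U$ preserves this independence and the law of the direction. Since $f(\log p)$ is a bounded, nonincreasing, nonconstant function of $U$, we have $\alpha:=(d/k)/\mathbb E_qU>1$. For any other energy $U'$, the ratio $U'/U$ depends only on the direction. Hence

$$
\mathbb E_qU'=\mathbb E_qU\cdot\mathbb E_p[U'/U]=\mathbb E_{p^{[\alpha]}}U' .\qquad∎
$$

Self-training then has the same population objective under $q$ as under $p^{[\alpha]}$, and all earlier results apply.

These families include centered Gaussians and bias-free ReLU energy networks of any depth, convex or not. With a free linear first layer, Theorem 7 applies with $m=d(d-1)/2$, using the second-moment matrix to define $T$. For a target in the family, $v=d/k$. So for fixed $k$ and $d<n\ll d^3$, every mode-seeking sampler yields a corrective reversal with probability tending to one. Appendix D gives examples in which the trained model exists and has finite risk.

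Lemma 4 also applies to other training objectives and to samplers that are not reweightings. Its conclusion then concerns the emitted law, which is the sampler-side question of [2].

**Proposition 12 (Any nonnegative loss and any sampler).** *In the setting of Lemma 4, let $\widehat q$ be the law emitted by any sampler run on $\widehat\theta$. Suppose its synthetic loss $L_{\rm syn}=\mathbb E_{\widehat q}L_{\widehat\theta}$ is finite. Reweight $\widehat q$ by the normalized factor*

$$
r(y)=\frac{1-c+c\,L_{\widehat\theta}(y)/\widehat L}{1-c+c\,L_{\rm syn}/\widehat L}.
$$

*Then, for every target,*

$$
\mathbb E\log r(Y)\ge c\,\bigl(1-\mathbb E[L_{\rm syn}/\widehat L]\bigr).
$$

*Proof.* Apply Lemma 4 to the numerator and $\log(1+x)\le x$ to the denominator. ∎

For a diffusion model, $L_\theta$ may be the per-sample denoising loss. If generated samples have lower denoising loss than the training set, shifting mass toward harder samples improves the expected log loss of the emitted law. Solver error and guidance enter only through $L_{\rm syn}$.

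## 6 Limitations and future work

Theorem 2 and Proposition 12 assume exact empirical minimization. Self-training is modeled by exact population refitting, followed by extrapolation of the energy. A few steps of Adam on all layers need not produce the same displacement.

The two guarantees have different strengths. Theorem 2 covers every target, but for a fixed smooth model its gain has order $n^{-2}$. Theorem 7 gives a large gain, but requires approximation error small compared with $m/n$. Comparisons of expected risk are informative only when that risk is finite. This excludes estimators that give zero density to possible test points, such as the unrestricted log-concave maximum-likelihood estimator.

We do not prove that parameter reversal is corrective under token-level temperature or diffusion solvers. Proposition 12 covers those samplers only by reweighting their output. Finding a parameter-space analogue of Theorem 2 for them is the natural next question.

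## 7 Relation to prior work

NEON [1] introduced the reversal step, and later work amplifies the mode-seeking bias on which its explanation rests [5]. The tempering model and the distinction between model correction and sampler compensation are due to Goyal and Yadav [2]. Their counterexample remains valid for a fixed base model. Our guarantees are taken over the training sample.

Proposition 1 combines familiar facts. Braverman et al. [7] relate the gain from global tempering to the difference between cross-entropy and model entropy. As in temperature scaling [8], they fit the exponent using the data distribution. Optimism of the training loss is classical [9], and the averaging of leave-one-out minima in Lemma 4 appears in [10]. Overconfidence of high-dimensional logistic regression is studied in [16, 17].

Improving a plug-in density by flattening it goes back to Aitchison [11]. Dominance by variance expansion is known in specific, correctly specified families [12]. For Gaussian models, Mourtada's lower bound on $\mathbb E\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)$ [15] gives a distribution-free lower bound on the mean slope.

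The flattened leader of Kotłowski, Grünwald, and de Rooij [13] has the form (3) in the Gaussian location model. That work and the leave-one-out predictor of Mourtada and Gaïffas [14] control regret or excess risk under misspecification. Theorem 2 instead compares directly with maximum likelihood at each target. We know of no earlier result of this kind for general families, and of no analogue of Theorem 6.

Appendix C uses Pitman's conditioning on a maximal invariant [22] and the sharp Young inequality [18, 19]. The extension of that inequality to nilpotent groups is due to Klein and Russo [20]. The limit that yields the mean bound in Lemma 8 follows Lieb's derivation of the entropy power inequality [21]. Related sample-splitting inequalities for the variance of Pitman estimators appear in [23].

## 8 Conclusion

Mode seeking does not determine the sign of reversal, but training does so on average. At a maximum-likelihood model, the benefit of a small reversal of tempering is proportional to the generalization gap. Under a varentropy bound, this yields a data-free correction that is safe for every target, and for log-concave models it is to first order the only one. In high dimension, symmetry makes the favorable sign typical and the gain substantial.

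## Appendix A. The leave-one-out inequality

We prove Lemma 4. Put $\kappa=c(n+1)$, so that $0<\kappa<2$.

### A.1 A scalar inequality

We claim that for every $s>0$,

$$
\log\Bigl(1-c+c\max\Bigl\{0,\frac{n+1}s-n\Bigr\}\Bigr)\ \ge\ \kappa(1-s), \tag{7}
$$

with equality only at $s=1$.

For $s\le s_0:=1+1/n$, the difference between the two sides is

$$
\varphi(s)=\log\bigl(1+\kappa(1/s-1)\bigr)-\kappa(1-s).
$$

We have $\varphi(1)=0$ and

$$
\varphi'(s)=\frac{\kappa\,(s-1)\,(1+s-\kappa s)}{s\,(s+\kappa(1-s))}.
$$

The denominator is positive on $(0,s_0]$. The linear factor $1+s-\kappa s$ is positive on $(0,1]$ and changes sign at most once. Thus $\varphi$ decreases on $(0,1]$. On $[1,s_0]$ it first increases and then possibly decreases. It suffices to check that

$$
\varphi(s_0)=\log(1-c)+c\,\frac{n+1}n>0 .
$$

This expression is concave in $c$ and vanishes at $c=0$. At $c=2/(n+2)$ it equals

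$$
\frac1n+\frac1{n+2}-\int_n^{n+2}\frac{dx}x,
$$

which is positive by strict convexity of $1/x$. So it is positive for all $0<c\le2/(n+2)$.

For $s>s_0$, the left side of (7) is constant and the right side decreases. This proves the claim.

### A.2 Averaging over the omitted point

Set $X_{n+1}=Y$. Let $\theta_i$ and $b_i$ be the minimizer and the minimum for the sample with $X_i$ removed. Put

$$
\bar b=\frac1{n+1}\sum_ib_i,\qquad s_i=b_i/\bar b .
$$

For each $\theta$, the mean of $L_\theta$ over all $n+1$ points is the average of its leave-one-out means, so it is at least $\bar b$. Taking $\theta=\theta_i$ gives $nb_i+L_{\theta_i}(X_i)\ge(n+1)\bar b$. Since the loss is nonnegative,

$$
\frac{L_{\theta_i}(X_i)}{b_i}\ge\max\Bigl\{0,\frac{n+1}{s_i}-n\Bigr\}.
$$

By (7),

$$
\sum_{i=1}^{n+1}\log\Bigl(1-c+c\,\frac{L_{\theta_i}(X_i)}{b_i}\Bigr)\ge\kappa\sum_{i=1}^{n+1}(1-s_i)=0 .
$$

Each summand is at least $\log(1-c)$ and has the law of the variable in Lemma 4. Taking expectations proves the inequality. Equality forces $s_i=1$ and $L_{\theta_i}(X_i)=b_i$ for every $i$, almost surely. ∎

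## Appendix B. Uniqueness of the safe correction

We prove Theorem 6. Its last statement follows from Theorem 2 with $a=d$.

Fix $p\in\mathcal C$, and abbreviate $\ell=\ell_p$, $e=e_p$, $H=H(p)$, and $t_0=\min\ell$. The map $\beta\mapsto\mathbb E_{p^{[\beta]}}\ell$ is a smooth decreasing bijection from $(0,\infty)$ onto $(t_0,\infty)$, with nonzero derivative. Let $\beta(t)$ be its inverse, and write $p_t=p^{[\beta(t)]}$. Then $p_H=p$ and $e_{p_t}=\beta(t)(\ell-t)$.

On the tempering curve of $p$, a sample with mean loss $\bar\ell>t_0$ has trained model $p_{\bar\ell}$. Its training loss is

$$
h_p(\bar\ell)=\min_\beta\{\beta\bar\ell+K_p(\beta)\},\qquad h_p(H)=H,\qquad h_p'(H)=1 .
$$

We use only finitely supported targets that avoid the modes. Then $\bar\ell$ stays in a fixed compact subset of $(t_0,\infty)$. Uniformly over samples, therefore,

$$
\log r_n=\frac An+\frac{B-A^2/2}{n^2}+o(n^{-2}). \tag{8}
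$$

Write $\Delta_n=\mathbb E\log r_n(\widehat p,Y)$.

### B.1 The direction

Take points $y_1,y_2$, different from the mode, with $e(y_1)<0<e(y_2)$. Let the target be the law on these two points under which $e$ has mean zero. Let $\mathcal M$ be the tempering curve of $p$.

Then $\bar\ell\to H$, so $n\Delta_n\to\mathbb EA(p,Y)$. Safety makes this limit nonnegative, which means

$$
\frac{A(p,y_1)}{e(y_1)}\le\frac{A(p,y_2)}{e(y_2)} .
$$

Choose $W(p)$ between the supremum of the left side over $y_1$ and the infimum of the right side over $y_2$. Then $A(p,\cdot)\ge W(p)e$ away from the mode and the level set $\{e=0\}$. By continuity, this holds everywhere. Both sides have mean zero under the positive density $p$, so they are equal.

### B.2 The sign and a first bound

Set $\omega_p(t)=\beta(t)W(p_t)$. Then

$$
A(p_t,y)=\omega_p(t)\,(\ell(y)-t),
$$

so $\omega_p$ is $C^1$, and $\omega_p(H)=W(p)$.

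Fix $t>t_0$. Choose a finitely supported target, avoiding the mode, under which $\ell$, $\ell^2$, and $B(p_t,\cdot)$ have the same means as under $p_t$. Such a target exists because the mean of an integrable random vector lies in the convex hull of its values on any set of full measure. Let $\sigma^2>0$ be the variance of $\ell$.

Given the sample, $A(\widehat p,Y)$ has mean $\omega_p(\bar\ell)(t-\bar\ell)$. The expectation of this quantity is $-\omega_p'(t)\sigma^2/n+o(1/n)$. By (8),

$$
n^2\Delta_n\longrightarrow-\sigma^2\Bigl(\omega_p'(t)+\tfrac12\omega_p(t)^2\Bigr).
$$

Safety therefore gives $\omega_p'\le-\omega_p^2/2$ on $(t_0,\infty)$.

A negative value would force $\omega_p$ to reach $-\infty$ at a finite $t$. Hence $\omega_p\ge0$. If $\omega_p(H)>0$, then $\omega_p$ is positive on $(t_0,H]$ and $(1/\omega_p)'\ge\frac12$ there. Integrating gives

$$
0\le W(p)\le\frac2{H(p)-\min\ell_p}\qquad\text{for all }p\in\mathcal C. \tag{9}
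$$

### B.3 The sharp bound

Let $q\propto\exp(-|M(y-b)|)$, with $M$ invertible. Then $q\in\mathcal C$ and $e_q(y)=|M(y-b)|-d$. So (9) gives $W(q)\le2/d$. We transfer this bound to $p$ by making the two models compete in training.

Fix $\lambda\in(1,2)$. Choose $y_1,y_2$, different from the mode of $p$, with $-d/2<e(y_1)<0<e(y_2)$. We can choose $q$ so that

$$
e_q(y_i)=\lambda e(y_i)\quad(i=1,2),\qquad H(q)=H .
$$

To do so, put

$$
\rho_i=d+\lambda e(y_i),\qquad u=\frac{y_2-y_1}{|y_2-y_1|},\qquad s=\frac{\rho_2-\rho_1}{|y_2-y_1|},\qquad b=y_1-\frac{\rho_1}s\,u .
$$

Note that $0<\rho_1<\rho_2$. Let $M$ multiply $u$ by $s$ and multiply $u^\perp$ by $s'>0$. Then $|M(y_i-b)|=\rho_i$. Since $d\ge2$, we can choose $s'$ to match the entropy.

Let $\mathcal M$ be the union of the tempering curves of $p$ and $q$. Use the two-point target of B.1. Write $\bar e=\frac1n\sum_ie(X_i)$ and $\sigma^2=\mathbb E\,e(Y)^2$. The best training losses on the two curves are

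$$
h_p(H+\bar e)=H+\bar e+O(\bar e^2),\qquad h_q(H+\lambda\bar e)=H+\lambda\bar e+O(\bar e^2).
$$

Outside an event of exponentially small probability, training therefore selects the curve of $p$ when $\bar e>0$ and the curve of $q$ when $\bar e<0$.

Given the sample, the mean of $A(\widehat p,Y)$ is $-\omega_p(H+\bar e)\,\bar e$ in the first case and $-\omega_q(H+\lambda\bar e)\,\lambda\bar e$ in the second. Both vanish when $\bar e=0$. By (8), the central limit theorem, and uniform integrability of $\sqrt n\,\bar e$,

$$
n^{3/2}\Delta_n\longrightarrow\frac{\sigma}{\sqrt{2\pi}}\bigl(\lambda W(q)-W(p)\bigr).
$$

Safety gives $W(p)\le\lambda W(q)\le2\lambda/d$. Letting $\lambda\downarrow1$ completes the proof. ∎

## Appendix C. Equivariant density estimators

We prove Lemma 8 by training on each of two independent samples and testing on the other.

### C.1 Young's inequality on the group

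The sharp Young inequality [18, 19] states the following. If $\theta_1,\theta_2,\theta_3\in(0,1)$ sum to $2$, and $F_1,F_2,F_3$ are nonnegative functions on $\mathbb R$, then

$$
\iint F_1(t)F_2(t')F_3(t'-t)\,dt\,dt'\le\prod_{i=1}^3\Bigl(\frac{(1-\theta_i)^{1-\theta_i}}{\theta_i^{\theta_i}}\Bigr)^{1/2}\|F_i\|_{1/\theta_i}.
$$

For $(\theta_1,\theta_2,\theta_3)=(1-s/2,\,1-s/2,\,s)$ with $0<s<1$, the constant is

$$
C_s=2^{-s/2}\,\frac{(1-s)^{(1-s)/2}}{(1-s/2)^{1-s/2}} .
$$

On a triangular group, Lebesgue measure is preserved by left translation, right translation, and inversion. Moreover, $(g^{-1}h)_j$ equals $h_j-g_j$ plus a function of the earlier coordinates.

Apply the scalar inequality in the last coordinate, where that function is a fixed shift. What remains is an integral of the same form in $m-1$ coordinates, with each $F_i$ replaced by its norm in the last coordinate. By induction, the inequality holds on $G$ with constant $C_s^m$. In particular, for probability densities $f,f',k$ on $G$,

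$$
\iint f(g)^{1-s/2}f'(h)^{1-s/2}\,k(g^{-1}h)^s\,dg\,dh\le C_s^m. \tag{10}
$$

### C.2 Separating the group coordinate

Write $x=T(x)\zeta(x)$, where $\zeta(x)=T(x)^{-1}x$ is invariant. Fix a probability density $\chi$ on $G$. Let $\nu$ be the image under $\zeta$ of the measure $\chi(T(x))\,\mu^n(dx)$. For $F\ge0$, the invariances above give

$$
\begin{aligned}
\iint F(g\zeta)\,dg\,\nu(d\zeta)
&=\iint\chi(T(x))F(gx)\,dg\,\mu^n(dx)\\
&=\iint\chi(g^{-1}T(x))F(x)\,dg\,\mu^n(dx)=\int F\,d\mu^n .
\end{aligned}
$$

Thus $\mu^n=dg\otimes\nu$ in these coordinates. Taking $F$ positive and integrable shows that $\nu$ is $\sigma$-finite. We may therefore factor

$$
p_\star^{\otimes n}(g\zeta)=f_\zeta(g)\,\rho(\zeta),
$$

where $\rho$ is the density of $\zeta$ and $f_\zeta$ is the conditional density of $T$.

### C.3 An exponential inequality

Let $X=T\zeta$ and $X'=T'\zeta'$ be independent samples of size $n$. Define

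$$
S=\log\frac{p_\star^{\otimes n}(X')}{\widehat p_X^{\,\otimes n}(X')},\qquad
S'=\log\frac{p_\star^{\otimes n}(X)}{\widehat p_{X'}^{\,\otimes n}(X)} .
$$

We claim that, for $0<s<1$,

$$
\mathbb E\exp\Bigl(-\frac s{1+s}\cdot\frac{S+S'}2\Bigr)\le C_s^{\,m/(1+s)}. \tag{11}
$$

Given $(\zeta,\zeta')$, the variable $U=T^{-1}T'$ has density

$$
k(u)=\int f_\zeta(g)f_{\zeta'}(gu)\,dg .
$$

So, given $\zeta$, the pair $(U,\zeta')$ has density $k(u)\rho(\zeta')$ with respect to $du\otimes\nu$.

By equivariance, $\widehat p_X^{\,\otimes n}(X')=\widehat p_\zeta^{\,\otimes n}(U\zeta')$. By C.2, the function $(u,\zeta')\mapsto\widehat p_\zeta^{\,\otimes n}(u\zeta')$ is also a probability density with respect to $du\otimes\nu$. Hence

$$
S=\log\frac{f_{\zeta'}(T')}{k(U)}+N,\qquad
N:=\log\frac{k(U)\rho(\zeta')}{\widehat p_\zeta^{\,\otimes n}(U\zeta')},\qquad \mathbb Ee^{-N}\le1 .
$$

Exchanging the samples replaces $U$ by $U^{-1}$. Since inversion preserves measure, the conditional density of $U^{-1}$ at its observed value is again $k(U)$. Thus

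$$
S'=\log\frac{f_\zeta(T)}{k(U)}+N',\qquad\mathbb Ee^{-N'}\le1 .
$$

It follows that

$$
e^{-(S+S')/2}=Q\,e^{-N/2}e^{-N'/2},\qquad Q:=\frac{k(U)}{\sqrt{f_\zeta(T)f_{\zeta'}(T')}} .
$$

Applying (10) conditionally on $(\zeta,\zeta')$ gives $\mathbb EQ^s\le C_s^m$. Raise the last display to the power $s/(1+s)$, and apply Hölder's inequality with exponents $1+s$, $2(1+s)/s$, and $2(1+s)/s$. This proves (11).

### C.4 Proof of Lemma 8

We have $\mathbb E[S\mid X]=nD$ and $\mathbb E[e^{-S}\mid X]\le1$. Since $S_-\le e^{-S}$, it follows that $\mathbb E[S_+\mid X]\le nD+1$.

Let $E=\{D\le t\}$, let $E'$ be the corresponding event for $X'$, and put $\pi=\mathbb P(E)$. For $b>0$,

$$
\pi^2=\mathbb P(E\cap E')\le\mathbb P\Bigl(\frac{S+S'}2\le b\Bigr)+2\,\mathbb P(E,\ S>b).
$$

Use (11) with $s=\frac12$ for the first term, and conditional Markov's inequality for the second. Since $C_{1/2}^{2/3}=2^{2/3}/\sqrt3<e^{-0.087}$,

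$$
\pi^2\le e^{b/3-0.087m}+\frac{2(nt+1)}b\,\pi .
$$

Take $b=m/5$. The first term is then at most $e^{-m/50}$, so

$$
\pi\le\frac{10(nt+1)}m+e^{-m/100}\le\frac{10nt+50}m .
$$

For the mean, Jensen's inequality in (11) gives $n\,\mathbb ED\ge-(m/s)\log C_s$. As $s\downarrow0$, the right side tends to $(m/2)\log2$. ∎

## Appendix D. Gaussian and homogeneous families

### D.1 Sharpness for Gaussians

Let $\mathcal M$ be all nondegenerate Gaussians on $\mathbb R^d$, and let $p_\star=\mathcal N(0,I)$. With sample mean $\bar X$ and maximum-likelihood covariance $\widehat\Sigma$,

$$
\Gamma(\widehat p)=\tfrac12\bigl(\operatorname{tr}\widehat\Sigma^{-1}+\bar X^\top\widehat\Sigma^{-1}\bar X-d\bigr).
$$

The two statistics are independent, and $\mathbb E\widehat\Sigma^{-1}=nI/(n-d-2)$ for $n>d+2$. Therefore

$$
\mathbb E\,\Gamma(\widehat p)=\frac{d(d+3)}{2(n-d-2)} .
$$

Take $p^\circ=p_\star$ in (5). Then $\xi$ has the law of $\frac12(d-\chi^2_{nd}/n)$, and $\Gamma(\widehat p)-\xi$ is nonnegative with the mean just computed.

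If $n/d^3\to\infty$, this mean is negligible compared with the standard deviation $\sqrt{d/(2n)}$ of $\xi$. Markov's inequality and the central limit theorem then give $\mathbb P(\Gamma(\widehat p)>0)\to\frac12$.

For Gaussians, (2) is an equality with $a=d/2$. The best constant weight therefore gains exactly $g-a\log(1+g/a)$, where $g=\mathbb E\,\Gamma(\widehat p)$. This is at most $g^2/d$, which is $O(d^3/n^2)$ for $n\ge2d+4$.

### D.2 Nonconvex families with finite risk

Let $\mathcal U$ be a set of continuous $k$-homogeneous functions that are positive on the unit sphere. Suppose $\mathcal U$ is compact in the uniform norm on the sphere. For $k=1$, one example is the set of functions $|y|+|F(y)|$, where $F$ ranges over bias-free ReLU networks of a fixed architecture with weights in a compact set. Put

$$
\mathcal M=\{p\propto e^{-U(My)}:\ U\in\mathcal U,\ M\text{ invertible}\}.
$$

This family is closed under tempering and invertible linear maps. Its training loss is

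$$
\frac1n\sum_iU(MX_i)-\log|\det M|+\log\int e^{-U}.
$$

If the samples span $\mathbb R^d$, this is continuous with compact sublevel sets. So the trained model exists.

Let $\sigma_{\min}$ be the smallest singular value of the $n\times d$ data matrix $\mathbf X$. By Proposition 1, the trained model satisfies $\frac1n\sum_iU(MX_i)=d/k$. Hence $\|M\|^k\le C\sigma_{\min}^{-k}$, with $C$ independent of the sample. For a target in $\mathcal M$, it follows that

$$
R(\widehat p)=H(\widehat p)+\Gamma(\widehat p)\le R_n(p_\star)+C'\sigma_{\min}^{-k}.
$$

The function $\sigma_{\min}^{-k}$ is integrable on the unit sphere of matrices when $n-d+1>k$. Indeed, $\sigma_{\min}^{-2}$ is at most the sum of the inverse squared distances from each column to the span of the others, and for a Gaussian matrix each squared distance is $\chi^2_{n-d+1}$. The joint density of the sample is at most a multiple of $e^{-c\|\mathbf X\|^k}$ for some $c>0$. Integration in polar coordinates now shows that $\mathbb ER(\widehat p)$ is finite whenever $n\ge d+k$.
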